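\documentclass[11pt, letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf Lemma~\ref{#1}:}\em}{\par}
\newcommand{\wdt}{\operatorname{wd}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Energy optimization of parallel workloads\\ with unknown memory intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under global DVFS (Dynamic Voltage and Frequency Scaling), the best schedule of a task graph depends on how much time is spent waiting for memory. This article determines how much energy is lost when the schedule is fixed first and only the frequencies are adapted. We use the model of Trehan et al., with $M$ cores, a dynamic power exponent $\alpha>1$, unrestricted frequencies and one memory intensity for all tasks. The deadline may be exceeded by any fixed factor greater than one. Without preemption, every task graph has a single schedule whose energy is within a factor $O(M^{(\alpha-1)/(\alpha+1)})$ of optimal for all memory intensities, deadlines, and idle and static power coefficients. This bound is tight. With preemption, the tight bound is $\Theta(\log^{\alpha-1}M)$. Both results follow from matching upper and lower bounds on the trade-off between makespan and weighted makespan. The upper bounds are existence results.
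\end{abstract}

\section{Introduction}
Running a parallel application within a deadline at low energy involves two decisions: which tasks run together, and how fast the chip is clocked. The second is easy to revise, since the frequency can be changed at run time. The first is often made in advance, before the memory behaviour of the application on the target machine is known.

Under global DVFS all cores share a clock, and this order of decisions matters. Suppose that exactly $m$ cores are active in $w_m$ cycles of a schedule. Gerards et al.~\cite{GHK} show that, without memory accesses, the schedule should minimize the \emph{weighted makespan} $\sum_m m^{1/\alpha}w_m$, where $\alpha$ is the exponent of dynamic power. Trehan et al.~\cite{TVKN} add memory stalls and the power of idle cores. Stall time is proportional to the ordinary \emph{makespan} $\sum_m w_m$, and a faster clock does not reduce it. Their scheduling criterion therefore combines a weighted and an unweighted makespan, in a way that depends on the memory intensity and the deadline.

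We ask how much this dependence matters. \emph{If one schedule has to serve every memory intensity, how much energy must it waste?}

We answer the question up to constant factors in the model of~\cite{TVKN}, for fixed $\alpha$ and $M$ cores. The obvious candidate is a shortest schedule, which can waste a factor of order $M^{(\alpha-1)/\alpha}$. If the deadline may be exceeded by a fixed factor $\rho>1$, the best non-preemptive schedule wastes, in the worst case, a factor
\[
\Theta\big(M^{(\alpha-1)/(\alpha+1)}\big).
\]
The exponent is the same for every such $\rho$. With preemption the factor is $\Theta(\log^{\alpha-1}M)$. For cubic power these three losses are $M^{2/3}$, $\sqrt M$ and $\log^2M$. The main step is a way to shorten a non-preemptive schedule at a cost that depends neither on the number of tasks nor on their workloads.

\paragraph{Related Work:}
Gerards et al.~\cite{GHK} introduce the weighted makespan and bound how far a large class of scheduling algorithms can be from its optimum. The best earlier guarantee we know for our question is that of a shortest schedule. We rederive it in Section~\ref{Portable} and do not claim it as new. For local DVFS with precedence constraints, Pruhs et al.~\cite{PSU} give a polylogarithmic approximation based on running at constant power, an idea that we use in Lemma~\ref{Reduction}. Bampis et al.~\cite{BLL} improve the ratio to $2-1/M$. Sun et al.~\cite{SHHF} obtain a tight competitive ratio of $\Theta(\log^{1-1/\alpha}M)$ for makespan plus energy. Their cores have separate speeds and their loss comes from not knowing the jobs, whereas our task graph is known in full.

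Our question is similar in form to that of Stein and Wein~\cite{SW}, who show that one schedule can be within constant factors of both the optimal makespan and the optimal total weighted completion time. Our lower bounds use periodic programs with widely separated periods. This device appears in shop scheduling~\cite{FS,MS} and in the study of common subsequences~\cite{BM}. The operator in the proof of Lemma~\ref{Bands} is modeled on the max-min formula of isotonic regression~\cite{BBBB}.

\paragraph{Outline of the paper:}
Section~\ref{Model} sets up the model. Section~\ref{Portable} reduces the question to a trade-off between the two makespans. Section~\ref{Shortening} shows how to shorten a schedule. Section~\ref{Conflict} gives matching lower bounds and the main theorems, and Section~\ref{Conclusion} lists open questions. Three proofs are deferred to the appendix.

\section{Model}\label{Model}
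We use the model of~\cite{TVKN} and make the treatment of preemption explicit.

\paragraph{Application:}
An application is a directed acyclic graph of tasks. Task $v$ has a workload of $p_v$ cycles, where $p_v$ is a positive integer. All tasks make $d\ge0$ memory accesses per cycle. We write $W$ for the total workload and $H$ for the largest workload of a directed path.

\paragraph{Computing Platform:}
There are $M$ identical cores with a common clock. A \emph{schedule} gives each task an integer start $s_v\ge0$, and the task runs in cycles $s_v+1,\dots,s_v+p_v$. An edge $u\to v$ requires $s_u+p_u\le s_v$, and at most $M$ tasks run in any cycle. An \emph{unlimited schedule} need not satisfy the last condition. Cycles in which nothing runs are deleted when a schedule is evaluated. A \emph{preemptive} schedule is a schedule of the graph obtained by replacing each task $v$ with a path of $p_v$ unit tasks.

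\paragraph{Power:}
With $m$ active cores at frequency $f$, the chip draws power
\[
P_m(f)=(1-K)m\,c_1f^\alpha+KMc_1f^\alpha+c_2f+c_3 .
\]
Here $c_1>0$ and $c_2,c_3\ge0$, and $K\in[0,1)$ is the ratio of idle to active dynamic power. The exponent $\alpha>1$ is fixed throughout, and we put $\beta=1/\alpha$.

\paragraph{Parallelism and Energy-Performance model:}
Let $w_m$ be the number of cycles of a schedule $\sigma$ with exactly $m$ active cores. These cycles run at a frequency $f_m$, which may be any positive number. If $t_a$ is the memory latency, the completion time and the energy are
\[
D(\sigma,f)=\sum_{m=1}^M w_m\Big(\frac1{f_m}+dt_a\Big),\qquad
E(\sigma,f)=\sum_{m=1}^M w_mP_m(f_m)\Big(\frac1{f_m}+dt_a\Big).
\]
The makespan and the weighted makespan are
\[
S(\sigma)=\sum_{m\ge1}w_m,\qquad C(\sigma)=\sum_{m\ge1}m^\beta w_m .
\]
Their minima over all schedules on $M$ cores are $S^*$ and $C^*$. We have $H\le S^*$. From $1\le m\le M$ and H\"older's inequality,
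\begin{equation}\label{Basic}
S(\sigma)\le C(\sigma)\le M^\beta S(\sigma),\qquad
WM^{\beta-1}\le C(\sigma)\le S(\sigma)^{1-\beta}W^\beta .
\end{equation}

\section{Portable Schedules}\label{Portable}
Call a choice of $(c_1,c_2,c_3,K,d,t_a)$ a \emph{setting}. A schedule $\sigma$ is \emph{$(\rho,\eta)$-portable} if, for every setting, every schedule $\sigma'$ and all frequencies $f'$, there are frequencies $f$ with
\[
D(\sigma,f)\le\rho\,D(\sigma',f')\qquad\text{and}\qquad E(\sigma,f)\le\eta\,E(\sigma',f').
\]
Thus $\sigma$ can meet any feasible deadline up to a factor $\rho$, using at most $\eta$ times the optimal energy for that deadline. In the preemptive version both $\sigma$ and $\sigma'$ are preemptive. The following lemma holds in both versions.

\begin{lemma}\label{Reduction}
For every schedule $\sigma$:
\begin{enumerate}
\item If $\sigma$ is $(\rho,\eta)$-portable, then $S(\sigma)\le\rho S^*$ and $(C(\sigma)/C^*)^\alpha\le\eta\rho^{\alpha-1}$.
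\item If $S(\sigma)\le\rho S^*$, $C(\sigma)\le\gamma C^*$ and $\mu\ge1$, then $\sigma$ is $(\rho',4\mu^\alpha\rho')$-portable, where $\rho'=\rho+2(\rho+\gamma)/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part take $K=c_2=c_3=0$. If $dt_a>0$, the completion time of a shortest schedule tends to $dt_aS^*$ as the frequencies grow, while $D(\sigma,f)>dt_aS(\sigma)$. Hence $S(\sigma)\le\rho S^*$. If $d=0$, H\"older's inequality gives $ED^{\alpha-1}\ge c_1C^\alpha$ for every schedule, with equality at $f_m=m^{-\beta}$. Comparing $\sigma$ with a schedule that attains $C^*$ gives the other bound.

For the second part let $D$ and $E$ be the time and energy of $(\sigma',f')$, and put $P=E/D$. Then $P\ge c_3$. Define
\[
a=\max\{(KMc_1/P)^\beta,\ c_2/P\},\qquad b=((1-K)c_1/P)^\beta,\qquad \theta_m=\max\{a,bm^\beta\}.
\]
If $f'_m<1/\theta_m$, a cycle with $m$ active cores takes time at least $\theta_m$. Otherwise one of the first three terms of $P_m(f'_m)$ is at least $P\theta_mf'_m$, so the cycle uses energy at least $P\theta_m$. Summing over the cycles of $\sigma'$ gives $\sum_m w'_m\theta_m\le D+E/P=2D$. Hence $aS^*\le2D$ and $bC^*\le2D$. Also $dt_aS^*\le D$.

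Run $\sigma$ at $f_m=\mu/\theta_m$. Its power never exceeds $4\mu^\alpha P$, and its completion time is at most $dt_aS(\sigma)+(aS(\sigma)+bC(\sigma))/\mu\le\rho'D$.
\end{proof}

Portability is therefore governed by the quantity
\[
\Gamma(M,\rho)=\sup_{\text{task graphs}}\ \min\{C(\sigma)/C^*:\ S(\sigma)\le\rho S^*\}
\]
and by its preemptive version $\Gamma_\pre(M,\rho)$.

The two ends of this trade-off are elementary, and are the same in both versions. By~\eqref{Basic}, $\Gamma(M,\rho)=1$ for $\rho\ge M^\beta$. Also by~\eqref{Basic}, a shortest schedule $\sigma_0$ satisfies
\begin{equation}\label{Shortest}
\frac{C(\sigma_0)}{C^*}\le\Big(\frac{S^*M^\beta}{C^*}\Big)^{1-\beta}\le\Big(\frac{S^*M}{W}\Big)^{1-\beta}.
\end{equation}
Since $S^*\le C^*$, this gives $\Gamma(M,1)\le M^{\beta(1-\beta)}$.

This order is attained. Take two paths $a_1,\dots,a_n$ and $b_1,\dots,b_n$ of unit tasks, with $n=\lceil M^\beta\rceil$, and put $k=\lfloor M/n\rfloor$ parallel unit tasks between each $a_i$ and $b_i$. For large $M$ we have $S^*=n+2$, and every shortest schedule runs the $i$th group in cycle $i+1$. Its weighted makespan is at least $nk^\beta$. Running all groups together gives $C^*\le3n$. Raising the ratio to the power $\alpha$ gives the energy loss $M^{(\alpha-1)/\alpha}$ quoted in the introduction.

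From here on $\eps\in(0,1]$ is fixed, and implied constants may depend on $\beta$ and $\eps$.

\section{Shortening a schedule}\label{Shortening}
A schedule with small weighted makespan may be long, because it holds tasks back in order to run many of them together. We want to shorten it while keeping most of this overlap. The first lemma, a variant of Graham's list scheduling argument~\cite{Graham}, lets us ignore the number of cores while doing so.

\begin{lemma}\label{Fold}
For every unlimited schedule $\tau$ there is a schedule on $M$ cores with makespan at most $S(\tau)+W/M$ and weighted makespan at most $C(\tau)+WM^{\beta-1}$.
\end{lemma}
\begin{proof}
Keep a counter $\theta$, initially $0$. Before each cycle, start as many as possible of the unstarted tasks whose start in $\tau$ is $\theta$. If some remain, the cycle is \emph{stalled}. Otherwise increase $\theta$ by one after the cycle.

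A task with start $s_v$ in $\tau$ has finished by the time $\theta=s_v+p_v$. So precedence is respected, and the tasks running in an unstalled cycle are among those of cycle $\theta+1$ of $\tau$. A stalled cycle uses all $M$ cores, so there are at most $W/M$ of them.
\end{proof}

Let $m_s$ be the number of tasks in cycle $s$ of a schedule $\sigma$. The \emph{level} of a task is the largest $j\ge0$ such that $m_s\ge2^j$ in at least half of its cycles. Let $I_j$ be the union of the intervals $[s_v,s_v+p_v]$ of the tasks of level $j$, and let $|I_j|$ be its length.

\begin{lemma}\label{Levels}
We have $\sum_j2^{j\beta}|I_j|=O(C(\sigma))$. Moreover, let $\tau$ be an unlimited schedule in which $T_j$ cycles contain a task of level $j$, the levels being those of $\sigma$. If $\sum_j2^{j\beta}T_j\le\theta\, C(\sigma)$, then $C(\tau)=O(\theta^{1-\beta})\,C(\sigma)$.
\end{lemma}
\begin{proof}
A minimal family of level $j$ intervals that covers $I_j$ covers each cycle at most twice. Hence $|I_j|\le4\,\#\{s:m_s\ge2^j\}$. The total workload $W_j$ of level $j$ is at most $2\sum_{s:m_s<2^{j+1}}m_s$. Summing a geometric series for each $s$ gives
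\[
\sum_j2^{j\beta}|I_j|=O(C(\sigma)),\qquad \sum_j2^{j(\beta-1)}W_j=O(C(\sigma)).
\]
By the subadditivity of $m^\beta$ and two applications of H\"older's inequality,
\[
C(\tau)\le\sum_jT_j^{1-\beta}W_j^\beta\le\Big(\sum_j2^{j\beta}T_j\Big)^{1-\beta}\Big(\sum_j2^{j(\beta-1)}W_j\Big)^{\beta}.\qedhere
\]
\end{proof}

We will represent each cycle of each task by a point in a plane. One coordinate is its position in $\sigma$, and the other is its earliest position with unlimited cores. Let $\mathcal P\subseteq\{1,\dots,S\}\times\{1,\dots,H\}$. A \emph{clock} for $\mathcal P$ is a function $\phi:\{0,\dots,S\}\times\{0,\dots,H\}\to[0,\infty)$ that is nondecreasing in each variable and satisfies
\[
\phi(s,h)\ge\phi(s-1,h-1)+1\qquad\text{for all }(s,h)\in\mathcal P .
\]
Its \emph{length} is $\phi(S,H)$. Its \emph{width} $\wdt_\phi(s)$ at $s$ is the number of distinct values of $\phi(s,\cdot)$.

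A clock assigns new times, and its width counts the pieces into which a cycle of $\sigma$ may be split. The clock $\phi=s$ has width one but is long, while $\phi=h$ is short but wide. The next two lemmas give a clock between these extremes. A \emph{chain} is a set of points that is totally ordered by coordinatewise comparison.

\begin{lemma}\label{Bands}
For every $\mathcal P$ and every integer $k\ge1$, one can remove $k-1$ chains from $\mathcal P$ so that the rest has a clock of length at most $|\mathcal P|/k$ and width at most $k$ everywhere.
\end{lemma}

\begin{lemma}\label{Chains}
Let $\omega_0,\dots,\omega_S\ge0$ have sum $\Omega$. Every union of $k-1$ chains has a clock $\phi$ of length at most $H+\Omega$ with $\sum_s\omega_s\wdt_\phi(s)\le2k(H+\Omega)$.
\end{lemma}

Both proofs are in the appendix.

\begin{theorem}\label{Compress}
For every schedule $\sigma$ and every integer $1\le k\le M$, there is a schedule $\sigma'$ with
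\[
S(\sigma')\le(1+\eps)H+\frac{2C(\sigma)}{k^\beta},\qquad C(\sigma')=O(k^{1-\beta})\,C(\sigma).
\]
Neither schedule uses preemption.
\end{theorem}
\begin{proof}
Write $S=S(\sigma)$ and $C=C(\sigma)$. Let $h_v$ be the earliest start of $v$ with unlimited cores, and let $\mathcal P$ consist of the points $(s_v+i,h_v+i)$ for all $v$ and $1\le i\le p_v$. Choose weights with sum $\Omega=\eps H$ such that $\omega_a$ is proportional to
\[
\sum_j\ \sum_{b:\ [a,b]\text{ is a component of }I_j}2^{j\beta}(b-a).
\]

\emph{A short clock.} Apply Lemma~\ref{Bands} to the points $(s,h)\in\mathcal P$ with $m_s\le k$, and Lemma~\ref{Chains} to the chains that it removes. For the points with $m_s>k$, use the clock $\#\{s'\le s:m_{s'}>k\}$, which does not depend on $h$. The sum $\phi$ of the three clocks is a clock for $\mathcal P$. Its length is at most
\[
(1+\eps)H+\sum_s\min\{m_s/k,1\}\le(1+\eps)H+C/k^\beta .
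\]
Its width is at most the sum of the first two widths, because the summands are nondecreasing in $h$. Hence
\begin{equation}\label{Average}
\sum_s\omega_s\wdt_\phi(s)\le k\Omega+2k(H+\Omega)\le(5k/\eps)\,\Omega .
\end{equation}

\emph{Removing jumps.} Put $\psi(0,h)=0$. For $s\ge1$ define
\begin{align*}
\psi'(s,h)&=\begin{cases}\max\{\psi(s-1,h),\ \psi(s-1,h-1)+1\}&\text{if }(s,h)\in\mathcal P,\\ \psi(s-1,h)&\text{otherwise,}\end{cases}\\
\psi(s,h)&=\max\{\psi'(s,h'):\ \phi(s,h')\le\phi(s,h)\}.
\end{align*}
Then $\psi$ is an integer clock for $\mathcal P$, and $\psi\le\phi$ by induction on $s$. Let $V_s$ be the set of values of $\psi(s,\cdot)$. The definition gives
\begin{equation}\label{Values}
|V_s|\le\wdt_\phi(s),\qquad V_s\subseteq V_{s-1}+\{0,1\}.
\end{equation}

\emph{The new schedule.} Start each task $v$ at $\psi(s_v,h_v)$ and run it without interruption. By the clock property it ends by $\psi(s_v+p_v,h_v+p_v)$, which is at most the start of any successor. This gives an unlimited schedule $\tau$ with $S(\tau)\le\phi(S,H)$.

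Let $[a,b]$ be a component of $I_j$. By~\eqref{Values}, a task with $[s_v,s_v+p_v]\subseteq[a,b]$ runs in $\tau$ within $V_a+[0,b-a]$. This set has length at most $\wdt_\phi(a)(b-a)$. The choice of weights, \eqref{Average} and Lemma~\ref{Levels} now give
\[
\sum_j2^{j\beta}T_j\le\frac{5k}{\eps}\sum_j2^{j\beta}|I_j|=O(k)\,C .
\]
By Lemma~\ref{Levels}, $C(\tau)=O(k^{1-\beta})\,C$. Finally apply Lemma~\ref{Fold}. By~\eqref{Basic}, it adds at most $C/M^\beta\le C/k^\beta$ to the makespan and at most $C$ to the weighted makespan.
\end{proof}

Theorem~\ref{Compress} holds however different the workloads are. When they have few different magnitudes, the loss is much smaller.

\begin{lemma}\label{Periodic}
Let $1+\eps\le\rho\le M^\beta$ and $Q=M^\beta/\rho$. If $\lfloor\log_2p_v\rfloor$ takes at most $\Lambda$ values, there is a schedule with makespan at most $\rho S^*$ and weighted makespan $O((\Lambda\log(2Q))^{1-\beta})\,C^*$.
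\end{lemma}

The proof is in the appendix. Preemptive scheduling is covered by the case $\Lambda=1$.

\section{Conflicting scheduling criteria and the cost of portability}\label{Conflict}
We now construct graphs for which the two makespans conflict. Copies of the same program can share cycles efficiently, but different programs cannot. Long delay tasks make it slow to run copies of the same program together.

\begin{lemma}\label{Lower}
Let $1\le\rho\le M^\beta$ and $Q=M^\beta/\rho$. Then
\[
\Gamma(M,\rho)=\Omega\big(Q^{(1-\beta)/(1+\beta)}\big),\qquad \Gamma_\pre(M,\rho)=\Omega\big(\log^{1-\beta}(2Q)\big).
\]
\end{lemma}
\begin{proof}
Both quantities are at least $1$, so we may assume that $Q$ exceeds a large constant.

\emph{The common construction.} A \emph{bundle} is a set of parallel tasks of equal workload. A \emph{program} is a sequence of bundles in which every task of a bundle precedes every task of the next. If its bundles have sizes $k_1,k_2,\dots$ and their tasks have workloads $p_1,p_2,\dots$, its length is $\sum p_i$ and its cost is $\sum p_ik_i^\beta$.

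Put $\lambda=\lceil16\rho\rceil\le17\rho$. Below we choose $q\ge2$ with $n:=q\lambda\le M$, and programs $\Pi_1,\dots,\Pi_n$. They will have a common length $L$, a common cost $\kappa$, and bundles of size at most $M/q$.

The graph has $n$ columns and $q$ rows. \emph{Cell} $(s,a)$ is a copy of $\Pi_s$ and precedes cell $(s+1,a)$. For $s<n$ and $a<q$, a \emph{delay task} of workload $\lambda L$ follows cell $(s,a)$ and precedes all cells $(s+1,a')$ with $a'>a$.

A path contains fewer than $q$ delay tasks, so $H\le2nL$. Also $W\le2nLM$. Lemma~\ref{Fold} gives $S^*\le4nL$. We can run the $q$ cells of each column in lockstep, followed by its delay tasks. Hence
\begin{equation}\label{Lockstep}
C^*\le nq^\beta(\kappa+\lambda L).
\end{equation}

Fix a schedule $\sigma$ with $S(\sigma)\le\rho S^*$. Call cell $(s,a')$ \emph{bad} if it shares a cycle with a cell $(s,a)$ with $a<a'$, and \emph{good} otherwise. If it is bad and $s<n$, the delay task of $(s,a)$ runs between the starts of $(s,a')$ and $(s+1,a')$. Each row therefore has at most $1+4\rho n/\lambda\le n/2$ bad cells. Good cells that share a cycle lie in different rows and different columns.

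In both cases we finish with a second moment estimate. For $X\ge0$ we have $\min\{X,1\}\ge X/7-X^2/196$. Hence, for any sum with nonnegative weights,
\begin{equation}\label{Moment}
\sum X\ge Z/2\ \text{ and }\ \sum X^2\le7Z\quad\Longrightarrow\quad\sum\min\{X,1\}\ge Z/28 .
\end{equation}

\emph{Without preemption.} Take $q=\lfloor(Q/34)^{1/(1+\beta)}\rfloor$ and $k=\lfloor M/q\rfloor$. Then $k^\beta\ge\rho Q/(2q^\beta)\ge q\lambda$, and in particular $n\le M$. Program $\Pi_s$ has $q^s$ rounds. A round is a bundle of $k$ \emph{wide} tasks of workload $q^{n-s}$, followed by one \emph{spacer} task of workload $q^{n-s+1}$. Thus $L=(q+1)q^n$ and $\kappa=(k^\beta+q)q^n$. By~\eqref{Lockstep}, $C^*\le4nq^{n+\beta}k^\beta$.

Let $x_a(t)\in[0,1]$ be the number of wide tasks of good cells of row $a$ that run in cycle $t$, divided by $k$. Put $X=\sum_ax_a$ and $Z=nq^{n+1}$. Then $Z/2\le\sum_tX(t)\le Z$.

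Fix a wide task $v$ in row $a$, and another row $a'$. Consider the wide bundles of row $a'$ that lie in later columns than $v$ and share a cycle with it. Let their tasks have workloads $p_1,\dots,p_l$, in order. Each of these is at most $p_v/q$. Since $v$ is not interrupted, the spacers of the first $l-1$ bundles run entirely while $v$ runs. Hence $p_1+\dots+p_l\le2p_v/q$. The $i$th bundle contributes at most $p_i$ to $\sum_tx_{a'}(t)$.

Now sum over $v$ and divide by $k$. The cycles in which row $a$ is in an earlier column than row $a'$ contribute at most $2nq^{n-1}$ to $\sum_tx_a(t)x_{a'}(t)$. Therefore
\[
\sum_tX(t)^2\le Z+2q^2\cdot2nq^{n-1}=5Z .
\]
By~\eqref{Moment}, $C(\sigma)\ge k^\beta\sum_t\min\{X(t),1\}\ge k^\beta Z/28$. So $C(\sigma)/C^*\ge q^{1-\beta}/112$, as required.

\emph{With preemption.} Put $k_i=2^i\lceil\lambda^{1/\beta}\rceil$, and let $q$ be the largest integer with $qk_q\le M$. Then $q=\Omega(\log Q)$ and $n\le M$. For $1\le i\le q$ let $\ell_i=\lceil(k_q/k_i)^\beta\rceil$, so that $k_q^\beta\le\ell_ik_i^\beta\le2k_q^\beta$.

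Program $\Pi_s$ again has $q^s$ rounds. A round now consists of bundles of types $1,\dots,q$, where type $i$ has $k_i$ tasks of workload $\ell_iq^{n-s}$. Then $\lambda L\le\kappa\le2q^{n+1}k_q^\beta$. By~\eqref{Lockstep}, $C^*\le4nq^{n+1+\beta}k_q^\beta$.

Count each executed cycle of a type $i$ task as \emph{progress} $1/(k_i\ell_i)$. Every bundle in column $s$ has total progress $q^{n-s}$, and every row has total progress $nq^{n+1}$. Let $x_{ai}(t)\in[0,1]$ be the number of type $i$ tasks of good cells of row $a$ in cycle $t$, divided by $k_i$. Put $X_i=\sum_ax_{ai}$ and $Z=nq^{n+2}$. Then $Z/2\le\sum_{i,t}X_i(t)/\ell_i\le Z$.

Fix rows $a\ne a'$ and a bundle $B$ of type $i$ in cell $(s,a)$. Let $g(B)$ be the progress of row $a'$ in the span from the first to the last cycle of $B$. All but at most two of the rounds of row $a'$ that meet this span lie inside it. So the type $i$ progress of row $a'$ in the span, in columns after $s$, is at most $g(B)/q+2q^{n-s-1}$. The bundles of row $a$ have disjoint spans, so these bounds sum to at most $3nq^n$. Therefore
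\[
\sum_{i,t}X_i(t)^2/\ell_i\le Z+2q^2\cdot3nq^n=7Z .
\]
If $m$ tasks run in cycle $t$, then
\[
k_q^\beta\sum_i\frac{\min\{X_i(t),1\}}{\ell_i}\le\sum_ik_i^\beta\min\{m/k_i,1\}=O(m^\beta),
\]
because the $k_i$ form a geometric sequence. By~\eqref{Moment}, $C(\sigma)=\Omega(k_q^\beta Z)=\Omega(q^{1-\beta})\,C^*$.
\end{proof}

These bounds match those of Section~\ref{Shortening} over the whole range of $\rho$ bounded away from $1$.

\begin{theorem}\label{Tradeoff}
Fix $\beta\in(0,1)$ and $\eps\in(0,1]$. For all $M$ and all $1+\eps\le\rho\le M^\beta$,
\[
\Gamma(M,\rho)=\Theta\Big(\big(M^\beta/\rho\big)^{\frac{1-\beta}{1+\beta}}\Big),\qquad
\Gamma_\pre(M,\rho)=\Theta\Big(\log^{1-\beta}\big(2M^\beta/\rho\big)\Big).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{Periodic} and~\ref{Lower}, only the upper bound on $\Gamma$ remains. Let $Q=M^\beta/\rho$ and $k=\lceil Q^{1/(1+\beta)}\rceil\le M$.

If $C^*\ge(\eps/8)\rho S^*k^\beta$, take a shortest schedule. By~\eqref{Shortest}, its ratio is $O((Q/k^\beta)^{1-\beta})=O(k^{1-\beta})$.

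Otherwise apply Theorem~\ref{Compress}, with $\eps/2$ in place of $\eps$, to a schedule that attains $C^*$. The ratio is again $O(k^{1-\beta})$. The makespan is at most $(1+\eps/2+\eps\rho/4)S^*$. This is at most $\rho S^*$, since $\rho(1-\eps/4)\ge(1+\eps)(1-\eps/4)\ge1+\eps/2$.
\end{proof}

Since $\beta$ is arbitrary, the theorem also covers the weights $m^{1/(\alpha+1)}$ that appear in the criterion of~\cite{TVKN} when $K=0$. We can now answer the question from the introduction.

\begin{theorem}\label{Main}
Fix $\alpha>1$ and $\rho>1$. Let $\eta(M)$ be the infimum of all $\eta$ such that every task graph has a $(\rho,\eta)$-portable schedule on $M$ cores. As $M\to\infty$:
\begin{enumerate}
\item without preemption, $\eta(M)=\Theta\big(M^{(\alpha-1)/(\alpha+1)}\big)$;
\item with preemption, $\eta(M)=\Theta\big(\log^{\alpha-1}M\big)$.
\end{enumerate}
The implied constants depend only on $\alpha$ and $\rho$.
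\end{theorem}
\begin{proof}
The first part of Lemma~\ref{Reduction} gives $\eta(M)\ge\Gamma(M,\rho)^\alpha/\rho^{\alpha-1}$. For the upper bound put $\rho_0=(1+\rho)/2$ and $\gamma=\Gamma(M,\rho_0)$. Apply the second part with $\rho_0$, $\gamma$ and $\mu=1+2(\rho_0+\gamma)/(\rho-\rho_0)$. This gives $\eta(M)=O(\gamma^\alpha)$. The same argument applies to $\Gamma_\pre$. Now use Theorem~\ref{Tradeoff} with $\beta=1/\alpha$.
\end{proof}

The lower bounds use only settings with $K=c_2=c_3=0$ and a fixed $c_1$. In the worst case, not knowing the memory intensity and the deadline already causes the full loss. Not knowing the power coefficients as well changes only the constant.

\section{Conclusion and Future Work}\label{Conclusion}
We have determined, up to constant factors, the energy lost by fixing a schedule before the memory intensity is known, when the deadline may be exceeded by a fixed factor. The loss is polynomial in the number of cores without preemption and polylogarithmic with it.

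Our upper bounds start from optimal schedules, and we do not give a polynomial time algorithm that attains them. Finding one is a natural next step. The graphs behind the polynomial lower bound have exponentially spread workloads, and Lemma~\ref{Periodic} shows that a wide spread is necessary. The exact dependence on this spread remains open, as does the behaviour of $\Gamma(M,\rho)$ when $\rho$ tends to $1$ as $M$ grows.

\begin{thebibliography}{99}
\bibitem{BLL} E.~Bampis, D.~Letsios, and G.~Lucarelli. A note on multiprocessor speed scaling with precedence constraints. In \emph{SPAA}, 2014.
\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem{BM} B.~Bukh and J.~Ma. Longest common subsequences in sets of words. \emph{SIAM J. Discrete Math.}, 28, 2014.
\bibitem{FS} U.~Feige and C.~Scheideler. Improved bounds for acyclic job shop scheduling. \emph{Combinatorica}, 22, 2002.
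\bibitem{GHK} M.~E.~T. Gerards, J.~L. Hurink, and J.~Kuper. On the interplay between global DVFS and scheduling tasks with precedence constraints. \emph{IEEE Trans. Computers}, 64, 2015.
\bibitem{Graham} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Tech. J.}, 45, 1966.
\bibitem{MS} M.~Mastrolilli and O.~Svensson. Hardness of approximating flow and job shop scheduling problems. \emph{J. ACM}, 58, 2011.
\bibitem{PSU} K.~Pruhs, R.~van Stee, and P.~Uthaisombut. Speed scaling of tasks with precedence constraints. \emph{Theory Comput. Syst.}, 43, 2008.
\bibitem{SW} C.~Stein and J.~Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. \emph{Oper. Res. Lett.}, 21, 1997.
\bibitem{SHHF} H.~Sun, Y.~He, W.-J. Hsu, and R.~Fan. Energy-efficient multiprocessor scheduling for flow time and makespan. arXiv:1010.4110.
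\bibitem{Tarski} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.}, 5, 1955.
\bibitem{TVKN} C.~Trehan, H.~Vandierendonck, G.~Karakonstantis, and D.~S. Nikolopoulos. Energy optimization of memory intensive parallel workloads. arXiv:1605.04111, 2016.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{restated}{Bands}
For every $\mathcal P$ and every integer $k\ge1$, one can remove $k-1$ chains from $\mathcal P$ so that the rest has a clock of length at most $|\mathcal P|/k$ and width at most $k$ everywhere.
\end{restated}
\begin{proof}
We will cut the plane into $k$ bands by increasing staircases, and each band will count its own points from left to right. We need the count of a band to be at least that of the band below, with equality wherever the staircase between them rises. We first construct one staircase, and then obtain all of them as a fixed point.

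Number the points $1,\dots,R$ in order of their first coordinate. Let $\pi(v)\in\{1,\dots,R\}$ be the rank of point $v$ by its second coordinate. Ties are broken arbitrarily.

\emph{One staircase.} For $a\in[0,1]^R$ and $0\le t,y\le R$, put
\[
A(t)=\sum_{v\le t}a_v,\qquad G_y(t)=\#\{v\le t:\pi(v)>y\},\qquad F_y=A-G_y .
\]
Let $\mu_y$ be the maximum of $F_y$, and let $t_y$ be its largest maximizer. Then $\mu_0=0$ and $t_R=R$. Define $u=\Phi(a)$ by $u_v=\mu_{\pi(v)}-\mu_{\pi(v)-1}$, and put $U(t)=\sum_{v\le t}u_v$. We claim the following.
\begin{enumerate}
\item[(i)] $t_y$ is nondecreasing in $y$ and in $a$.
\item[(ii)] $\Phi$ is an order preserving map of $[0,1]^R$ to itself.
\item[(iii)] $u_v=1$ if $v\le t_{\pi(v)-1}$, and $u_v=0$ if $v>t_{\pi(v)}$.
\item[(iv)] $U(t)\ge A(t)$ for all $t$, with equality at every $t_y$.
\end{enumerate}
Increasing $y$ or $a$ adds a nondecreasing function to $F_y$, which proves (i).

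If $\pi(v)=y$, then $F_y(t)-F_{y-1}(t)$ is $1$ for $t\ge v$ and $0$ otherwise. This gives (iii). It also shows that $u_v$ is the truncation to $[0,1]$ of
\[
1+\max_{t\ge v}\ \min_{t'<v}\big(F_{y-1}(t)-F_{y-1}(t')\big).
\]
This expression is nondecreasing in $a$, which proves (ii).

For (iv), note that $\mu_y=\sum_{\pi(v)\le y}u_v$. Consider the condition
\begin{equation}\label{Split}
u_v=1\text{ whenever }v\le t,\ \pi(v)>y,\qquad u_v=0\text{ whenever }v>t,\ \pi(v)\le y .
\end{equation}
It implies $U(t)=G_y(t)+\mu_y\ge A(t)$. By (i) and (iii), it holds for $t=t_y$, where the last inequality is an equality. If $t\le t_0$, it holds with $y=0$. Otherwise $t_{z-1}<t\le t_z$ for some $z$. Then~\eqref{Split} holds with $y=z$ if $\pi^{-1}(z)\le t$, and with $y=z-1$ if not. This proves (iv).

\emph{All staircases.} The tuples $\mathbf 1=u^0\ge u^1\ge\dots\ge u^k=\mathbf 0$ of vectors in $[0,1]^R$ form a complete lattice. Replace each $u^j$ with $0<j<k$ by $\Phi((u^{j-1}+u^{j+1})/2)$, simultaneously. By (ii), this is an order preserving map of the lattice to itself. Every such map has a fixed point~\cite{Tarski}, and we fix one.

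Let $t^j_y$ be the maximizers that belong to $a=(u^{j-1}+u^{j+1})/2$. By (i), they are nondecreasing in $y$ and nonincreasing in $j$. For $1\le j\le k$ define the nondecreasing function
\[
N_j(t)=\sum_{v\le t}(u^{j-1}_v-u^j_v).
\]
Property (iv) says that
\begin{equation}\label{Balance}
N_{j+1}(t)\ge N_j(t)\ \text{ for all }t,\qquad\text{with equality at every }t=t^j_y .
\end{equation}
Since $t^j_R=R$ and $\sum_jN_j(R)=R$, every $N_j(R)$ equals $R/k$.

\emph{The clock.} Put $b(t,y)=1+\#\{0<j<k:t\le t^j_y\}$ and $\chi(t,y)=N_{b(t,y)}(t)$. By~\eqref{Balance}, $\chi$ is nondecreasing in $y$. Every $j$ with $b(t+1,y)\le j<b(t,y)$ has $t^j_y=t$. So~\eqref{Balance} also gives
\[
\chi(t,y)=N_{b(t+1,y)}(t)\le\chi(t+1,y).
\]

For each $0<j<k$, remove the points $v$ with $t^j_{\pi(v)-1}<v\le t^j_{\pi(v)}$. Among these points $v$ increases with $\pi(v)$, so they form a chain. Let $v$ be a remaining point, $y=\pi(v)$ and $b=b(v,y)$. By (iii), $u^j_v=1$ for $j<b$ and $u^j_v=0$ for $j\ge b$. Hence
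\[
\chi(v,y)-\chi(v-1,y)=N_b(v)-N_b(v-1)=1 .
\]
Finally put $\phi(s,h)=\chi(t,y)$, where $t$ counts the points of $\mathcal P$ with first coordinate at most $s$, and $y$ counts those with second coordinate at most $h$. This is a clock for the remaining points. Its length is $R/k$, and its values at $s$ are among $N_1(t),\dots,N_k(t)$.
\end{proof}

\begin{restated}{Chains}
Let $\omega_0,\dots,\omega_S\ge0$ have sum $\Omega$. Every union of $k-1$ chains has a clock $\phi$ of length at most $H+\Omega$ with $\sum_s\omega_s\wdt_\phi(s)\le2k(H+\Omega)$.
\end{restated}
\begin{proof}
For $k=1$ take $\phi=0$. For $k\ge2$ put $X_s=\omega_0+\dots+\omega_{s-1}$ and $N=H+\lfloor\Omega\rfloor$. Map each point $(s,h)$ to $(\lfloor X_s\rfloor,h)$. The image of a chain lies on a lattice path from $(0,0)$ to $(\lfloor\Omega\rfloor,H)$ with unit steps right and up.

Write the paths as $(x_j(t),y_j(t))$, where $x_j(t)+y_j(t)=t$ and $0\le t\le N$. Sorting the values $x_j(t)$ for each $t$ gives lattice paths with the same union of vertices. So we may assume that $x_1\le\dots\le x_{k-1}$.

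For each $2\le j\le k-1$, divide $\{0,\dots,N\}$ into consecutive blocks. A block that begins at $a$ has \emph{height} $z=y_{j-1}(a)$, and it ends at the last $b$ with $y_j(b)\le z$. Let $z_j(t)$ be the height of the block that contains $t$. Then $y_j(t)\le z_j(t)\le y_{j-1}(t)$. For $1\le t\le N$, the following function of the integer $x$ is therefore nonincreasing:
\[
g_t(x)=\begin{cases}
+\infty&\text{if }x<x_1(t),\\
y_j(t)&\text{if }x=x_j(t),\\
z_j(t)&\text{if }x_{j-1}(t)<x<x_j(t),\\
-\infty&\text{if }x>x_{k-1}(t).
\end{cases}
\]

Let $\nu(x)$ be the number of distinct finite values among $g_1(x),\dots,g_N(x)$. The paths contribute at most $(k-1)N$ to $\sum_x\nu(x)$. A block $[a,b]$ of height $z$ contributes at most
\[
x_j(b)-x_{j-1}(a)=\big(x_j(b)-x_j(a)\big)+\big(z-y_j(a)\big).
\]
For fixed $j$, the first terms sum to at most $\lfloor\Omega\rfloor$. The intervals $[y_j(a),z]$ are disjoint, so the second terms sum to at most $H$. Hence $\sum_x\nu(x)\le(2k-3)N$.

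For $0\le s\le S$, let $\xi_s$ minimize $\nu$ among the integers from $\lfloor X_s\rfloor$ to $\lfloor X_{s+1}\rfloor$. Put
\[
\phi(s,h)=\#\{1\le t\le N:\ g_t(\xi_s)\le h\}.
\]
This function is nondecreasing in both variables and is at most $N$. If $(s,h)$ lies in one of the chains and $t=\lfloor X_s\rfloor+h$, then
\[
g_t(\xi_s)\le g_t(\lfloor X_s\rfloor)=h\le g_t(\xi_{s-1}).
\]
So $t$ is counted in $\phi(s,h)$ but not in $\phi(s-1,h-1)$, and $\phi$ is a clock. Since $\wdt_\phi(s)\le1+\nu(\xi_s)$,
\[
\sum_s\omega_s\wdt_\phi(s)\le\Omega+\int_0^\Omega\nu(\lfloor x\rfloor)\,dx\le2k(H+\Omega).\qedhere
\]
\end{proof}

\begin{restated}{Periodic}
Let $1+\eps\le\rho\le M^\beta$ and $Q=M^\beta/\rho$. If $\lfloor\log_2p_v\rfloor$ takes at most $\Lambda$ values, there is a schedule with makespan at most $\rho S^*$ and weighted makespan $O((\Lambda\log(2Q))^{1-\beta})\,C^*$.
\end{restated}
\begin{proof}
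Let $\sigma$ attain $C^*$. If $C^*\le\rho S^*$, then $\sigma$ suffices by~\eqref{Basic}. If $W/M\ge\eps S^*/2$, a shortest schedule suffices by~\eqref{Shortest}. Assume that neither holds.

Call a level $j$ of $\sigma$ \emph{high} if $2^{j\beta}>\rho$. There are at most $r=1+\beta^{-1}\log_2Q$ nonempty high levels. Allow a task of high level $j$ with $2^i\le p_v<2^{i+1}$ to start only at multiples of
\[
\Delta_{ij}=\Big\lceil\frac{\eps S^*2^i}{2r|I_j|}\Big\rceil .
\]
Subject to this rule, start every task as early as possible with unlimited cores. Call the result $\tau$.

A task of high level $j$ waits at most $\eps S^*p_v/(2r|I_j|)$ cycles after it becomes ready, and other tasks do not wait. The level $j$ tasks on a directed path have total workload at most $|I_j|$. So $\tau$ ends by time $H+\eps S^*/2\le2S^*$.

The tasks of a nonempty class $(i,j)$ therefore occupy at most $(2S^*/\Delta_{ij}+1)2^{i+1}$ cycles of $\tau$. Since $2^i\le|I_j|$, this is $O(r|I_j|)$. Thus $T_j=O(\Lambda r|I_j|)$ for every high level. The other levels have $T_j\le2S^*$ and together contribute $O(\rho S^*)=O(C^*)$ to $\sum_j2^{j\beta}T_j$.

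Lemma~\ref{Levels} now gives $C(\tau)=O((\Lambda r)^{1-\beta})\,C^*$. Lemma~\ref{Fold} adds at most $\eps S^*/2$ to the makespan and at most $C^*$ to the weighted makespan.
\end{proof}
\end{document}
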